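# Stability and Single-Sample Estimation of Ising Models with Bounded Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels on a network are usually observed only once, and the Ising model is the standard description of their dependence. General guarantees for estimating this model from one sample require the interaction matrix to have bounded absolute row sums. This excludes spin glasses and normalized adjacency matrices of graphs with hubs. We determine what is possible when only the largest absolute eigenvalue is bounded. We fit the node conditionals as a single-layer graph convolutional network, using a convex loss with Gaussian noise calibrated to that eigenvalue. For every class of metric entropy $D$, at every temperature and under arbitrary external fields, the total prediction error and a variance-weighted squared Frobenius error are $O(D)$. The weights cannot be removed: on $N$ nodes, the worst-case unweighted squared error is $\Theta(N/\log^2(N/D))$, and our estimator attains it. As applications, we sharpen the known row-sum bound and estimate spin glasses with a growing number of parameters.

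## 1 Introduction

An Ising model assigns dependent binary labels to the $N$ nodes of a graph through an interaction matrix $J$. In social, spatial and epidemiological data there is often a single realization of these labels, and $J$ must be estimated from it. At low temperature the labels are strongly dependent, and even their average may fail to concentrate.

Two kinds of guarantees are available. Chatterjee [6] assumes a bound on the largest absolute eigenvalue of $J$ and estimates one scalar parameter. Chen, Sen and Wu [7] extend this to two parameters. Dagan, Daskalakis, Dikkala and Kandiros [8] handle an arbitrary class of matrices, but assume a bound on $\max_i\sum_j|J_{ij}|$.

The row sums can exceed the eigenvalue by a factor of order $\sqrt N$. This happens for the Sherrington–Kirkpatrick (SK) model and for the normalized adjacency matrix of a star. These works therefore leave a basic question open: *can a general class of Ising models be estimated from one sample under an eigenvalue bound alone, and at what rate?*

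The same eigenvalue condition appears in the work of Verma and Zhang [18]. They show that the stability of a single-layer graph convolutional neural network (GCNN) with smooth loss and activation is controlled by the largest absolute eigenvalue of its filter, a bound that principal submatrices inherit. The node conditionals of an Ising model form exactly such a network, with filter $J$ and activation $\tanh$. Passing from stability to concentration requires independent data, which Ising labels are not. We show that the same eigenvalue bound supplies the independence if the loss is chosen appropriately.

**The contributions are as follows:**

- We give a convex training loss with a single-sample guarantee for every class of Ising models with bounded eigenvalues. No row-sum, mixing or high-temperature condition is needed.
- We determine the worst-case Frobenius rate up to factors depending on the eigenvalue bound. The guarantee of [8] is false under this weaker assumption, but the squared error per node still vanishes whenever $D=o(N)$.
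- We recover the theorem of [8] without its $\log\log N$ term, and obtain new guarantees for normalized graph filters and spin glasses.

Section 2 discusses earlier work. Section 3 states the main results and proves the upper bound. Section 4 applies it to particular filters, Section 5 establishes the worst-case rate, and Section 6 concludes.

## 2 Related Work

**Single-Sample Estimation**: Most results concern Besag's pseudo-likelihood estimator [2]. Under eigenvalue bounds, its rate is known for the inverse temperature [3, 6], and for the inverse temperature together with a constant field [7]. Under row-sum bounds, there are results for joint estimation [12] and for regression with dependent labels [9, 14].

The closest result is [8]. For a class of zero-field models with absolute row sums at most $M$ and metric entropy $D$, it gives, with probability $1-\delta$,
$$\|\hat J-J^*\|_F^2\le C(M)\big(D+\log(1/\delta)+\log\log N\big).$$
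Its proof conditions on subsets of labels to obtain Dobrushin's condition, a step that uses the row sums. We know of no earlier guarantee for general classes under an eigenvalue bound alone.

**Learning Beyond Bounded Row Sums**: With many independent samples, the SK model can be learned at high temperature [11] and at low temperature [5]. Daskalakis, Kandiros and Yao [10] treat matrices with bounded eigenvalues under the additional assumption of a modified log-Sobolev inequality.

Our proof uses the Hubbard–Stratonovich transform [13], which represents an Ising model as a mixture of product measures. It is an established analytical tool; see, for example, [1]. The new step is to build the transform into the loss, so that the whole training objective becomes an average of objectives with independent labels.

**Stability and Concentration**: Stability yields generalization for independent samples [4, 16] and for samples with a dependency graph [19]. A connected Ising model typically has no nontrivial dependency graph. We combine elementary spectral estimates, similar to those of [18], with Maurey's inequality [15] and a form of Zhou's sparse Hanson–Wright inequality [20]. We also use the midpoint argument familiar from likelihood theory [17].

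## 3 Stability and Estimation Guarantees for Ising Models

### 3.1 Ising Models as Graph Convolutions

**Notations**: We write $\|\cdot\|$ for the Euclidean norm of a vector and the largest absolute eigenvalue of a symmetric matrix. The letters $c,C$ denote positive absolute constants. A *filter* is a symmetric $N\times N$ matrix with zero diagonal.

For a filter $J$ and a field $h\in\mathbb R^N$, the Ising model with parameter $\theta=(J,h)$ is
$$P_\theta(y)\propto\exp\big(\tfrac12y^TJy+h^Ty\big),\qquad y\in\{-1,1\}^N.$$

Fix $\lambda\ge1$ and a class $\Theta$ of parameters with $\|J\|\le\lambda$. We say that $\Theta$ has *entropy at most $D$*, where $D\ge1$, if it contains a $1/N$-net of at most $e^D$ points in the metric $\|J-J'\|+\|h-h'\|_\infty$. We observe one sample $y\sim P_{\theta^*}$, where $\theta^*=(J^*,h^*)\in\Theta$.

**Single Layer GCNN View**: Put $u^\theta=Jy+h$ and $u=u^{\theta^*}$. Then
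$$\mathbf E[y_i\mid y_{-i}]=\tanh u_i,\qquad w_i:=\operatorname{Var}(y_i\mid y_{-i})=\operatorname{sech}^2u_i.$$
Thus $\tanh(u^\theta)$ is a single-layer GCNN that predicts each label from the others. Node features enter through $h$.

**Smoothed Loss**: Let $\ell_0(t)=\log(1+e^{-2t})$ be the cross-entropy loss, and let $\gamma$ be a standard normal variable. Define
$$\ell(t)=\mathbf E_\gamma\,\ell_0\big(t+\lambda+\sqrt\lambda\,\gamma\big),\qquad L(\theta)=\sum_{i=1}^N\ell(y_iu_i^\theta).\tag{1}$$
Our estimator $\hat\theta=(\hat J,\hat h)$ is any point of $\Theta$ with $L(\hat\theta)\le\inf_\Theta L+1$.

The function $L$ is convex and Lipschitz, and evaluating it takes only one-dimensional integrals. For bounded convex classes with an efficient separation oracle, $\hat\theta$ is therefore computable by standard convex optimization.

**Error Measures**: The Bhattacharyya distance between binary labels with means $\tanh s$ and $\tanh t$ is
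$$B(s,t)=\tfrac12\log\cosh s+\tfrac12\log\cosh t-\log\cosh\tfrac{s+t}2.$$
We measure the prediction error and the filter error by
$$\mathcal E(\theta)=\sum_iB(u_i,u_i^\theta),\qquad \mathcal F(\theta)=\sum_{i,j}w_iw_j(J_{ij}-J^*_{ij})^2.$$

### 3.2 Main Result

For $\delta\in(0,1)$, write $Q=D+\log(1/\delta)$.

**Theorem 1 (Single-Sample Guarantee).** *Let $\Theta$ have entropy at most $D$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*
$$\mathcal E(\theta)+\mathcal F(\theta)\le e^{C\lambda}\Big([L(\theta)-L(\theta^*)]_++Q\Big).$$
*In particular, after enlarging $C$, we have $\mathcal E(\hat\theta)+\mathcal F(\hat\theta)\le e^{C\lambda}Q$.*

**Theorem 2 (Worst-Case Frobenius Rate).**

*(a) If $\|h^*\|\le\lambda\sqrt N$ and $Q\le N/2$, then with probability at least $1-\delta$,*
$$\|\hat J-J^*\|_F^2\le e^{C\lambda}\frac{N}{\log^2(N/Q)}.$$

*(b) Let $\lambda\ge13$ and $2\le D\le cN$. There is a class of at most $e^D$ zero-field models with $\|J\|\le\lambda$ such that, for every estimator $\tilde J$, some member of the class gives*
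$$\|\tilde J-J^*\|_F^2\ge c\,\frac{N}{\log^2(N/D)}$$
*with probability at least $1/2$.*

**Remarks**: Theorem 1 depends on the graph size only through the entropy. Its weights discount nodes whose labels are almost determined by the other labels. Theorem 2(b) shows that such a discount is necessary. In the worst case over classes, the squared Frobenius error per node can be made to vanish exactly when $D=o(N)$.

**Proof Strategy**:

1. **Stability under independent labels.** We prove an exponential inequality for the cross-entropy of a single-layer GCNN whose input labels are independent. The filter enters through its largest absolute eigenvalue.
2. **Transfer to Ising labels.** We construct an auxiliary field given which the labels are independent. The loss (1) is the conditional expectation of the resulting cross-entropy, so Jensen's inequality transfers the bound.

### 3.3 Preliminaries

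**Scalar Inequalities**: Since $\cosh(s+t)\le e^{|t|}\cosh s$,
$$\operatorname{sech}^2(s+t)\ge e^{-2|t|}\operatorname{sech}^2s.\tag{2}$$
We also have
$$(\tanh s-\tanh t)^2\le8B(s,t),\qquad B(s,t)\ge\tfrac1{60}\operatorname{sech}^2(s)\min\{(s-t)^2,1\}.\tag{3}$$

For the first inequality, the two label distributions have total variation distance $|\tanh s-\tanh t|/2$ and Hellinger affinity $e^{-B}$. The squared total variation distance is therefore at most $1-e^{-2B}\le2B$.

For the second, when $|s-t|\le1$, the second derivative of $\log\cosh$ between $s$ and $t$ is at least $e^{-2}\operatorname{sech}^2s$. Hence $B\ge e^{-2}\operatorname{sech}^2(s)(s-t)^2/8$. Moreover, $B(s,t)$ increases as $t$ moves away from $s$.

**Properties of the Loss**: For $y_i=\pm1$, we have $\ell_0(y_it)=\log(2\cosh t)-y_it$. Thus $\ell_0''=\operatorname{sech}^2$. By (2) and Jensen's inequality,
$$|\ell'|\le2,\qquad \ell''\ge e^{-2\lambda-2\sqrt\lambda}\,\ell_0''\ge e^{-4\lambda}\ell_0''.\tag{4}$$

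**Maurey's Inequality** [15]: Let $y$ have independent coordinates in $[-1,1]$, and let $\varphi:\mathbb R^N\to\mathbb R$ be convex. Put $\tilde\varphi(y)=\inf_x\{\varphi(x)+\|x-y\|^2/16\}$. Then $\mathbf Ee^{\tilde\varphi}\,\mathbf Ee^{-\varphi}\le1$.

For differentiable $\varphi$, convexity gives $\tilde\varphi\ge\varphi-4\|\nabla\varphi\|^2$. Jensen's inequality then yields
$$\log\mathbf Ee^{-\varphi}\le-\mathbf E\big[\varphi-4\|\nabla\varphi\|^2\big].\tag{5}$$

**Spectral Stability**: The next lemma collects elementary estimates that resemble those used in [18].

**Lemma 1 (Filter Stability).** *Let $A$ be a filter with $\|A\|\le\lambda$.*

*(i) Every row of $A$ has Euclidean norm at most $\lambda$, and every principal submatrix has norm at most $\lambda$.*

*(ii) Let $\psi\ge0$ satisfy $0\le\psi''\le1$. For $c_i\in[0,1]$ and $m\in\mathbb R^N$, the function $f(y)=\sum_ic_i\psi\big((A(y-m))_i\big)$ is convex and satisfies $\|\nabla f\|^2\le2\lambda^2f$.*

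**Proof**: Part (i) follows from $\|Ae_i\|\le\lambda$ and eigenvalue interlacing. For (ii), convexity is immediate. The inequality $0\le\psi(t-\psi'(t))\le\psi(t)-\psi'(t)^2/2$ gives $\psi'^2\le2\psi$. Hence $\|\nabla f\|^2\le\lambda^2\sum_ic_i^2\psi'\big((A(y-m))_i\big)^2\le2\lambda^2f$. ∎

### 3.4 From Filter Stability to Estimation

**Proof Part I (Independent Labels)**: In this part, $z\in\mathbb R^N$ is fixed and the labels $y_i$ are independent, with means $m_i=\tanh z_i$ and variances $\omega_i=\operatorname{sech}^2z_i$. Put $\xi=y-m$.

Fix a filter $A$ with $\|A\|\le\lambda$ and an arbitrary $b\in\mathbb R^N$. With $v=Ay+b$, define
$$\Lambda=\sum_i\big[\ell_0(y_iz_i)-\ell_0(y_i(z_i+v_i))\big],\qquad F=\sum_{i,j}\omega_i\omega_jA_{ij}^2.\tag{6}$$
Thus $\Lambda$ is the amount by which a perturbed network appears to improve on the true one.

**Theorem 3 (Exponential Inequality).** *For $\tau=1/(20000\lambda^2)$,*
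$$\mathbf E\exp\Big\{\frac\tau4\Big(\Lambda+\frac F{240\lambda^2}\Big)\Big\}\le1.$$

We need two lemmas. Write $s=A\xi$ and $\sigma_i^2=\mathbf Es_i^2=\sum_jA_{ij}^2\omega_j$. Then $\sigma_i\le\lambda$ and $F=\sum_i\omega_i\sigma_i^2$.

**Lemma 2 (Quadratic Fluctuation Bound).** *For $0\le\tau\le1/(26\lambda)$, we have $\log\mathbf Ee^{\tau\xi^TA\xi}\le80\tau^2F$.*

This is a version of the inequality in [20]. The Appendix derives it from Lemma 1(i).

**Lemma 3 (Curvature Bound).** *Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=e^{-2|t|}$. For a fixed set $I$ of nodes, let $f=e^{-2}\sum_{i\in I}\omega_i\psi(s_i)$. For $0\le\tau\le1/(16\lambda^2)$,*
$$\log\mathbf Ee^{-\tau f}\le-\frac{\tau}{120\lambda}\sum_{i\in I}\omega_i\sigma_i^2.$$

**Proof**: Lemma 1(ii) and (5) give
$$\log\mathbf Ee^{-\tau f}\le-\tau(1-8\tau\lambda^2)\mathbf Ef\le-\tfrac\tau2\mathbf Ef.$$
It remains to bound $\mathbf Ef$ from below. Since $e^{-r}\ge(2-r)/(2+r)$ for $r\ge0$,
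$$\psi(t)=\frac{e^{-2|t|}-1+2|t|}{4}\ge\frac{t^2}{2(1+|t|)}.$$
Independence and $|\xi_j|\le2$ give
$$\mathbf Es_i^4\le3\sigma_i^4+4\sum_jA_{ij}^4\omega_j\le7\lambda^2\sigma_i^2.$$
Hence $\mathbf E|s_i|^3\le3\lambda\sigma_i^2$. For $\sigma_i>0$, the Cauchy–Schwarz inequality yields
$$\mathbf E\psi(s_i)\ge\frac{\sigma_i^4}{2\,\mathbf E[s_i^2(1+|s_i|)]}\ge\frac{\sigma_i^2}{8\lambda}.$$
Summing over $I$ and using $16e^2<120$ proves the lemma. ∎

**Proof of Theorem 3**: Let
$$K_i(t)=\log\mathbf Ee^{t\xi_i}=\log\cosh(z_i+t)-\log\cosh z_i-m_it.$$
Then $\Lambda=\sum_i[\xi_iv_i-K_i(v_i)]$. Write $v=a+s$, where $a=Am+b$ is deterministic, and put
$$\Delta_i=K_i'(a_i)=\tanh(z_i+a_i)-\tanh z_i,\qquad \mathcal B=\sum_iB(z_i,z_i+a_i).$$
We have $\Lambda=T_1+T_2+T_3+T_4$, where
$$T_1=\sum_i[\xi_ia_i-K_i(a_i)],\qquad T_2=-\Delta^TA\xi,\qquad T_3=\xi^TA\xi,$$
$$T_4=-\sum_i[K_i(a_i+s_i)-K_i(a_i)-\Delta_is_i].$$

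*First term.* Independence gives $\mathbf Ee^{T_1/2}=e^{-\mathcal B}$. Since $2\tau\le1$, Jensen's inequality gives $\log\mathbf Ee^{\tau T_1}\le-2\tau\mathcal B$.

*Second term.* By Hoeffding's lemma, the eigenvalue bound and (3),
$$\log\mathbf Ee^{\tau T_2}\le\tfrac12\tau^2\|A\Delta\|^2\le4\tau^2\lambda^2\mathcal B\le\tau\mathcal B.$$

*Third term.* Lemma 2 applies directly.

*Fourth term.* Every bracket in $T_4$ is nonnegative by convexity. Let $I=\{i:|a_i|\le1\}$. For $i\in I$, inequality (2) gives $K_i''(a_i+t)\ge e^{-2}\omega_i\psi''(t)$. Integrating twice shows that $T_4\le-f$, with $f$ as in Lemma 3.

For $i\notin I$, inequality (3) gives
$$B(z_i,z_i+a_i)\ge\frac{\omega_i}{60}\ge\frac{\omega_i\sigma_i^2}{60\lambda^2}.$$
Combining the four terms by Hölder's inequality,
$$
\begin{aligned}
4\log\mathbf Ee^{\tau\Lambda/4}&\le-\tau\mathcal B-\frac\tau{120\lambda}\sum_{i\in I}\omega_i\sigma_i^2+80\tau^2F\\
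&\le-\frac{\tau F}{120\lambda^2}+80\tau^2F\le-\frac{\tau F}{240\lambda^2}.
\end{aligned}
$$
This proves Theorem 3. ∎

**Proof Part II (Ising Labels)**: We return to $y\sim P_{\theta^*}$. The eigenvalue bound makes $\Sigma=J^*+\lambda\,\mathrm{Id}$ positive semidefinite. Let $g$ be an independent standard normal vector, and set
$$\zeta=\Sigma^{1/2}y+g,\qquad z=h^*+\Sigma^{1/2}\zeta.$$
These variables are used only in the analysis.

**Lemma 4 (Loss Decoupling).** *Given $z$, the labels are independent with means $\tanh z_i$. Moreover, for every parameter $\theta$,*
$$L(\theta)=\mathbf E\Big[\sum_i\ell_0\big(y_i(z_i+u_i^\theta-u_i)\big)\,\Big|\,y\Big],$$
*and, with $\omega_i=\operatorname{sech}^2z_i$, we have $\mathbf E[\omega_i\omega_j\mid y]\ge e^{-8\lambda}w_iw_j$.*

**Proof**: The joint density of $(y,\zeta)$ is proportional to
$$\exp\big(\tfrac12y^TJ^*y+y^Th^*-\tfrac12\|\zeta-\Sigma^{1/2}y\|^2\big)=\exp\big(y^Tz-\tfrac12\|\zeta\|^2-\tfrac12\lambda N\big).$$
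The conditional law of $y$ given $\zeta$ is therefore a product measure that depends only on $z$. This proves the first claim.

Next, $z_i=u_i+\lambda y_i+(\Sigma^{1/2}g)_i$. The last term has variance $\Sigma_{ii}=\lambda$, whatever the unknown filter is. Given $y$, the variable $y_i(z_i+u_i^\theta-u_i)$ is thus distributed as $y_iu_i^\theta+\lambda+\sqrt\lambda\gamma$. Comparing with (1) proves the identity.

Finally, $\mathbf E[|z_i-u_i|\mid y]\le2\lambda$. The last claim follows from (2) and Jensen's inequality. ∎

**Proof of Theorem 1**: Fix $\theta=(J,h)\in\Theta$ and let $\bar\theta=(\theta+\theta^*)/2$. This midpoint need not belong to $\Theta$. Apply Theorem 3 conditionally on $z$, with $A=(J-J^*)/2$ and $b=(h-h^*)/2$. By Lemma 4,
$$\mathbf E[\Lambda\mid y]=L(\theta^*)-L(\bar\theta),\qquad \mathbf E[F\mid y]\ge\tfrac14e^{-8\lambda}\mathcal F(\theta).$$
Put $\alpha=e^{-8\lambda}/(960\lambda^2)$. Averaging over $z$ and then applying Jensen's inequality conditionally on $y$ gives
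$$\mathbf E\exp\Big\{\frac\tau4\big(L(\theta^*)-L(\bar\theta)+\alpha\mathcal F(\theta)\big)\Big\}\le1.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$, every point $\theta'$ of the net satisfies
$$L(\theta^*)-L(\bar\theta')+\alpha\mathcal F(\theta')\le4Q/\tau.$$

For an arbitrary $\theta\in\Theta$, choose a net point $\theta'$ within distance $1/N$. Then
$$\|u^\theta-u^{\theta'}\|_1\le N\|J-J'\|+N\|h-h'\|_\infty\le1,$$
so $|L(\bar\theta)-L(\bar\theta')|\le1$ by (4). Also $\|J-J'\|_F\le1$, which gives $\mathcal F(\theta)\le2\mathcal F(\theta')+2$. Consequently,
$$L(\theta^*)-L(\bar\theta)+\tfrac\alpha2\mathcal F(\theta)\le4Q/\tau+2.\tag{7}$$

By (4), the function $\ell-e^{-4\lambda}\ell_0$ is convex. Its midpoint inequality, summed over the nodes, gives
$$\tfrac12L(\theta)+\tfrac12L(\theta^*)-L(\bar\theta)\ge e^{-4\lambda}\mathcal E(\theta).$$
Substituting this into (7),
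$$e^{-4\lambda}\mathcal E(\theta)+\tfrac\alpha2\mathcal F(\theta)\le\tfrac12\big(L(\theta)-L(\theta^*)\big)+4Q/\tau+2.$$
Since $\lambda,Q\ge1$, the theorem follows. ∎

## 4 Revisiting Common Interaction Matrices

Throughout this section we work on the event of Theorem 1. For $t>0$, let $H_t=\{i:|u_i|>t\}$. Outside $H_t$ we have $w_i\ge e^{-2t}$. Each row of a symmetric matrix has norm at most the norm of the matrix, so
$$\|\hat J-J^*\|_F^2\le e^{4t+C\lambda}Q+2|H_t|\,\|\hat J-J^*\|^2.\tag{8}$$
If $\|h^*\|\le\lambda\sqrt N$, then $\|u\|\le2\lambda\sqrt N$, and hence
$$|H_t|\le4\lambda^2N/t^2.\tag{9}$$

**Bounded Row Sums**: Suppose that $|h_i^*|+\sum_j|J^*_{ij}|\le\lambda$ for every $i$. Then $H_\lambda$ is empty, and
$$\|\hat J-J^*\|_F^2\le e^{C\lambda}\big(D+\log(1/\delta)\big).$$
This is the guarantee of [8] without the $\log\log N$ term. It allows unknown fields, and only the true matrix needs bounded row sums.

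**Normalized Graph Filters**: The symmetrically normalized adjacency matrix has norm at most one on every graph. Polynomials in it with bounded total coefficient size also have bounded norm, and deleting the diagonal at most doubles that norm.

Let $(J,h)$ range over a $p$-dimensional linear family, subject to $\|J\|\le\lambda$ and $\|h\|_\infty\le N$. For example, $J$ may be such a polynomial filter and $h$ a linear graph convolution of the node features. A volume argument gives $D=O(p\log(2\lambda N))$. By (3),
$$\frac1N\sum_i\big(\tanh u_i^{\hat\theta}-\mathbf E[y_i\mid y_{-i}]\big)^2\le e^{C\lambda}\,\frac{p\log(2N)+\log(1/\delta)}N.$$
This holds for every degree distribution.

**Spin Glasses**: Let $h^*=0$, and let the entries of $J^*$ above the diagonal be independent $\mathcal N(0,\beta^2/N)$ variables, for any fixed $\beta$. Then $\|J^*\|\le3\beta$ with probability tending to one. The local fields are small, as observed in [5]. We include the short argument.

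The law of $y_{-i}$ has density at most $\cosh u_i$ with respect to the Ising model with node $i$ deleted. That model is independent of row $i$. Averaging over this row gives
$$\mathbf Ee^{ru_i}\le e^{\beta^2(|r|+1)^2/2}\qquad(r\in\mathbb R).$$
Taking $r=\pm\sqrt{\log N}$ shows that $\max_i|u_i|=O_\beta(\sqrt{\log N})$ with probability tending to one. By (8), for any admissible class containing the true model,
$$\|\hat J-J^*\|_F^2\le e^{C\lambda+O_\beta(\sqrt{\log N})}\,Q$$
with probability $1-\delta-o(1)$. For fixed $\lambda$, this is $N^{o(1)}Q$ at every temperature.

**Classes of Large Stable Rank**: Suppose that $\|h^*\|\le\lambda\sqrt N$, and that every difference $A$ of two filters in the class satisfies $\|A\|_F^2\ge\kappa N\|A\|^2$, where $0<\kappa\le1$. Take $t=4\lambda/\sqrt\kappa$. By (9), the last term of (8) is at most half of its left side. Therefore
$$\|\hat J-J^*\|_F^2\le e^{C\lambda/\sqrt\kappa}\,Q.$$

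As an example, take $h=0$ and $J=\sum_{r=1}^p\beta_rG_r$. Here $p\le N$, the $G_r$ are known independent SK matrices with $\beta=1$, and the coefficient vector $\boldsymbol\beta$ lies in a ball of fixed radius $R$. Standard Gaussian net bounds show that, with probability tending to one, every coefficient vector satisfies $\|J\|\le C\|\boldsymbol\beta\|$ and $\|J\|_F^2\ge N\|\boldsymbol\beta\|^2/2$. We obtain
$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|^2=O_R\Big(\frac{p\log N+\log(1/\delta)}N\Big).$$
At the cost of a logarithm, this extends single-sample spin glass estimation from one or two parameters [6, 7] to $o(N/\log N)$ parameters.

## 5 Worst-Case Evaluation

We now prove Theorem 2.

**Upper Bound**: Use (8) and (9) with $t=\frac18\log(N/Q)$ and $\|\hat J-J^*\|\le2\lambda$. This gives
$$\|\hat J-J^*\|_F^2\le e^{C\lambda}\sqrt{NQ}+\frac{C\lambda^4N}{\log^2(N/Q)}.$$
Part (a) follows because $x^{-1/2}\le C/\log^2x$ for $x\ge2$.

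**Lower Bound Setup**: We use a magnetized group of nodes to nearly freeze a second group, and hide the unknown interactions in the second group. Put
$$n=\lceil N/2\rceil,\qquad t=\log(N/D)+C_0,\qquad k=\lfloor N/(8t^2)\rfloor,$$
where $C_0\ge2$ is a large absolute constant. Once $C_0$ is fixed, a sufficiently small $c$ in the assumption $2\le D\le cN$ ensures that
$$t\le n,\qquad t\le2\log(N/D),\qquad k\ge8D.$$

Take a set $U$ of $n$ nodes and a disjoint set $H$ consisting of $k$ blocks of four nodes. All other nodes are isolated. Define
$$\mu=\frac1n\sum_{i\in U}y_i,\qquad q_r=(y_{r,1}-y_{r,2})(y_{r,3}-y_{r,4}),$$
where $y_{r,1},\dots,y_{r,4}$ are the labels in block $r$. For $\eta\in\{-1,1\}^k$, let
$$P_\eta(y)\propto\exp\Big(5n\mu^2+t\mu\sum_{i\in H}y_i+\sum_{r=1}^k\eta_rq_r\Big).$$

This is a zero-field Ising model. The three terms contribute filters of norm at most $10$, $t\sqrt{4k/n}\le1$ and $2$, respectively. Thus its filter satisfies $\|J_\eta\|\le13$. Moreover,
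$$\|J_\eta-J_{\eta'}\|_F^2=32\,|\{r:\eta_r\ne\eta_r'\}|.\tag{10}$$

**Bounding the Information in One Sample**: After summing over the labels in $H$, a configuration on $U$ has weight $e^{5n\mu^2}(2\cosh t\mu)^{4k}$ times a factor in $[e^{-4k},e^{4k}]$. Comparing with the all-ones configuration and using $4k\le n$,
$$P_\eta(|\mu|<1/2)\le2^ne^{5n/4-5n+8k}\le e^{-n}.$$

Given the labels in $U$, the blocks are independent. In each block, the constant configuration aligned with $\mu$ has weight $e^{4t|\mu|}$. Each of the 14 nonconstant configurations has weight at most $e^{2t|\mu|+4}$. Since $q_r$ vanishes on constant configurations,
$$P_\eta(q_r\ne0)\le14e^4e^{-t}+e^{-n}\le Ce^{-t}.$$
The Kullback–Leibler divergence is at most its symmetrization, so
$$\mathrm{KL}(P_\eta\|P_{\eta'})\le\sum_r(\eta_r-\eta_r')(\mathbf E_\eta q_r-\mathbf E_{\eta'}q_r)\le Cke^{-t}\le Ce^{-C_0}D.$$
The constant $C$ does not depend on $C_0$. Choose $C_0$ so that the right side is at most $D/10$.

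**Applying Fano's Inequality**: The Varshamov–Gilbert bound provides at least $e^{k/8}$ sign vectors at pairwise Hamming distance at least $k/4$. Keep $M=\lfloor e^D\rfloor$ of them. Since $D\ge2$, we have $\log M\ge0.9D$.

By (10), an estimate with squared Frobenius error less than $2k$ identifies the true vector. Fano's inequality shows that, for some member of the class, identification fails with probability at least
$$1-\frac{D/10+\log2}{0.9D}\ge\frac12.$$
Finally, $2k\ge cN/\log^2(N/D)$. This proves part (b). ∎

## 6 Conclusion and Future Work

A bound on the largest absolute eigenvalue suffices to estimate an Ising model from one sample. The prediction error and the variance-weighted filter error are at most proportional to the entropy of the class. The unweighted squared error has worst-case order $N/\log^2(N/D)$, and nearly frozen labels account for the difference.

Our guarantees concern the smoothed loss (1), and we have not proved them for the ordinary pseudo-likelihood. It also remains to determine whether the dependence on $\lambda$ in Theorem 1 can be made polynomial, and to find the smallest eigenvalue bound at which the slow rate of Theorem 2 appears.

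## References

[1] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

[2] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 1975.

[3] B. B. Bhattacharya and S. Mukherjee. Inference in Ising models. *Bernoulli*, 2018.

[4] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[5] G. Chandrasekaran and A. Klivans. Learning the Sherrington–Kirkpatrick model even at low temperature. *STOC*, 2025.

[6] S. Chatterjee. Estimation in spin glasses: A first step. *Ann. Statist.*, 2007.

[7] W.-K. Chen, A. Sen and Q. Wu. Joint parameter estimations for spin glasses. arXiv preprint, 2024.

[8] Y. Dagan, C. Daskalakis, N. Dikkala and A. V. Kandiros. Learning Ising models from one or multiple samples. *STOC*, 2021.

[9] C. Daskalakis, N. Dikkala and I. Panageas. Regression from dependent observations. *STOC*, 2019.

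[10] C. Daskalakis, V. Kandiros and R. Yao. Estimating Ising models in total variation distance. arXiv preprint, 2025.

[11] J. Gaitonde and E. Mossel. A unified approach to learning Ising models: Beyond independence and bounded width. *STOC*, 2024.

[12] P. Ghosal and S. Mukherjee. Joint estimation of parameters in Ising model. *Ann. Statist.*, 2020.

[13] J. Hubbard. Calculation of partition functions. *Phys. Rev. Lett.*, 1959.

[14] V. Kandiros, Y. Dagan, N. Dikkala, S. Goel and C. Daskalakis. Statistical estimation from dependent data. *ICML*, 2021.

[15] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.

[16] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[17] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[18] S. Verma and Z.-L. Zhang. Stability and generalization of graph convolutional neural networks. *KDD*, 2019.

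[19] R. R. Zhang, X. Liu, Y. Wang and L. Wang. McDiarmid-type inequalities for graph-dependent variables and stability bounds. *NeurIPS*, 2019.

[20] S. Zhou. Sparse Hanson–Wright inequalities for subgaussian quadratic forms. *Bernoulli*, 2019.

## Appendix

**Proof of Lemma 2**: Let $\xi'$ be an independent copy of $\xi$. Since $A$ has zero diagonal,
$$\xi^TA\xi=\mathbf E\big[(\xi-\xi')^TA(\xi-\xi')\mid\xi\big].$$
The vector $\xi-\xi'$ is distributed as $(2\varepsilon_i\chi_i)_i$. Here the $\varepsilon_i$ are uniform signs, the $\chi_i$ are Bernoulli variables with means $\omega_i/2$, and all are independent. Let $A_\chi$ be the principal submatrix selected by $\chi$, padded with zeros. Jensen's inequality gives
$$\mathbf Ee^{\tau\xi^TA\xi}\le\mathbf Ee^{4\tau\varepsilon^TA_\chi\varepsilon}.$$

Fix $\chi$, and realize $\varepsilon$ as the signs of a standard normal vector $g$. Then $\varepsilon^TA_\chi\varepsilon=\frac\pi2\mathbf E[g^TA_\chi g\mid\varepsilon]$. The eigenvalues $\nu_j$ of $A_\chi$ sum to zero, and $4\pi\tau|\nu_j|\le1/2$ by Lemma 1(i). Using Jensen's inequality and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
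$$\mathbf E_\varepsilon e^{4\tau\varepsilon^TA_\chi\varepsilon}\le\prod_j(1-4\pi\tau\nu_j)^{-1/2}\le e^{80\tau^2V},\qquad V=\sum_{i,j}A_{ij}^2\chi_i\chi_j.$$

By Lemma 1(i), changing one $\chi_i$ from $0$ to $1$ increases $V$ by an amount between $0$ and $2\lambda^2$. For $0\le r\le1/(4\lambda^2)$, tilt the law of $\chi$ by $e^{rV}$. Under the tilted law, the conditional probability of $\chi_i=1$ given the other coordinates is at most $e^{1/2}\omega_i/2$. For $i\ne j$, the tilted mean of $\chi_i\chi_j$ is therefore at most $e\,\omega_i\omega_j/4$. It follows that
$$\frac{d}{dr}\log\mathbf Ee^{rV}\le F.$$
Integrating from $0$ to $80\tau^2\le1/(4\lambda^2)$ proves the lemma. ∎
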